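# Sparse recovery with un-trained convolutional generators: Gradient descent finds point sources exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard explanation for the success of un-trained convolutional networks in compressive sensing is that gradient descent biases them towards smooth signals. This explanation rests on a linearization, so it describes a linear reconstruction method. No linear method can recover sparse signals of unknown support from few measurements. We ask whether gradient descent on an un-trained generator can, and prove that it does. Started from a small random initialization, the two-layer deep decoder exactly recovers $s$ separated nonnegative point sources of comparable brightness from $O(s\log^2 n)$ structured random measurements. A dense Gaussian matrix with $O(s^2\log n)$ rows also suffices, once a row measuring the total intensity is added. The result holds for every positive kernel of finite width and for as few as two channels, without regularization or early stopping. It extends to Fourier measurements, for which the linearized theory predicts that no missing frequency is recovered.

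## 1 Introduction

A convolutional network that has seen no training data can serve as an image prior: one fits it to the measurements of a single image and reads off its output [UVL18; HH19; Vee+18]. Heckel and Soltanolkotabi [HS20] analyzed this method for a wide two-layer generator. They compared gradient descent on the generator with gradient descent on its linearization, whose leading singular vectors are low-frequency trigonometric functions. Their conclusion is that the method recovers smooth signals.

Smooth signals lie near a *known* subspace. Compressive sensing in the classical sense concerns signals in an *unknown* subspace, such as a few bright points at unknown positions. In this paper we ask whether gradient descent on the same generator can find such a subspace.

There are reasons to expect that it cannot. The convolution blurs, and point sources are as far from smooth as possible. The output weights are fixed, so the products of trainable parameters that usually create a bias towards sparsity are absent. Nevertheless the answer is yes, and the cause is that units of the network die.

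### 1.1 Sparse recovery with un-trained generators

We observe $y=Ax^*\in\mathbb R^m$, where $x^*\in\mathbb R^n$ is nonnegative and has at most $s$ nonzero entries. Given a generator $G$ with weights $\mathbf C$, we draw $\mathbf C_0$ with iid $\mathcal N(0,\omega^2)$ entries and iterate

$$
\mathbf C_{t+1}=\mathbf C_t-\eta\nabla\mathcal L(\mathbf C_t),\qquad \mathcal L(\mathbf C)=\tfrac12\|AG(\mathbf C)-y\|_2^2. \tag{1}
$$

The generator and the algorithm are those of [HS20]. Two things differ. We take $\omega$ small relative to the width, and we use matrices whose columns are slightly positively correlated. For a Gaussian matrix, one additional row creates this correlation.

### 1.2 Contributions

Our main contribution is an exact recovery guarantee for (1) on signals that no linearization can recover.

- For separated point sources, $G(\mathbf C_t)$ converges geometrically to $x^*$. The number of measurements is $O(s\log^2n)$ for a hashed Gaussian matrix and $O(s^2\log n)$ for a dense one, independently of the number of channels. On the same signals, every linearized generator has constant relative error unless $m$ is of order $n$.
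- The same holds for weighted random Fourier measurements. The generator therefore fills in all unmeasured frequencies.
- Both results follow from a deterministic theorem for signals made of small separated objects. If a single channel can fit the *fully observed* signal while keeping its support active, then the generator recovers it from compressive measurements.

Section 2 describes the model and Section 3 treats linearized generators. Section 4 states the main results, and Section 5 applies them to Fourier measurements. Related work and a proof sketch follow. Complete proofs are in the appendix.

## 2 Generators, signals, and measurements

As in [HS20], signals are one-dimensional and periodic. Pixels are indexed by $\{0,\dots,n-1\}$ and distances are cyclic. The generator is

$$
G(\mathbf C)=\mathrm{ReLU}(U\mathbf C)v,\qquad \mathbf C\in\mathbb R^{n\times k},\qquad v=[1,\dots,1,-1,\dots,-1]^T/\sqrt k .
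$$

Here $k\ge2$ is even, and there are $k/2$ *positive* and $k/2$ *negative* channels. We use the usual convention $\mathrm{ReLU}'(0)=0$.

The circulant matrix $U$ convolves with a kernel $u$. We assume that $u$ is positive on $w+1\geq2$ consecutive pixels, vanishes elsewhere, and sums to one, and that $n>3w$. This covers the triangular kernels of the deep decoder. The matrix $U$ need not be invertible.

A nonzero signal $x^*\ge0$ with support $S$ consists of *point sources* if distinct pixels of $S$ are more than $3w$ apart. Its *dynamic range* is $\|x^*\|_\infty/\min_{i\in S}x^*(i)$.

To define the measurements, partition the pixels into at most $b$ groups and fix $\mu\in(0,1/8]$. Put $p=\lceil C_0\mu^{-2}\log n\rceil$, where $C_0$ is a large numerical constant. The matrix $A$ has the following rows:

- for each group $B$, $p$ rows with iid $\mathcal N(0,1/p)$ entries on $B$ and zeros elsewhere;
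- for each group $B$, the row $\sqrt{2\mu}\,\mathbf 1_B^T$;
- the row $\sqrt{\mu/n}\,\mathbf 1^T$.

Thus $m\le b(p+1)+1$. We consider two partitions.

The *dense* matrix has a single group. Its last two rows can be merged without changing the loss, so it is a Gaussian matrix together with one measurement of the total intensity.

The *hashed* matrix has $b=2^L$. We draw independent fair bits $\zeta_0,\dots,\zeta_{n+L-2}$ and put pixel $l$ in the group labeled by the word $(\zeta_l,\dots,\zeta_{l+L-1})$.

## 3 Sparse recovery with linearized generators

Consider first a linearized generator $\tilde G(c)=g_0+Jc$, fitted by gradient descent from $c=0$. Every gradient lies in the range of $J^TA^T$. Hence every output lies in

$$
\mathcal V=\operatorname{span}(g_0)+\operatorname{range}(JJ^TA^T),\qquad \dim\mathcal V\le m+1 .
$$

This subspace does not depend on the signal. That remains true if $\omega$ is chosen as a function of $y$, because $\omega$ rescales $G(\mathbf C_0)$ and leaves the Jacobian unchanged. The following is a version of the classical obstruction to linear recovery of sparse vectors.

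**Theorem 1.** *Fix a set of $s$ pixels. Let $x^*$ be supported on a uniformly random cyclic shift of this set, with independent amplitudes uniform on $\{1,2\}$. Then every subspace $\mathcal V$ of dimension at most $m+1$ obeys*

$$
\mathbb E\operatorname{dist}(x^*,\mathcal V)^2\ \ge\ \frac1{10}\Big(1-\frac{m+1}{n}\Big)\,\mathbb E\|x^*\|_2^2 .
$$

So for $m\ll n$, no choice of kernel, measurement matrix, or stopping time lets a linearized generator recover point sources.

## 4 Main results for sparse recovery with convolutional generators

The generator itself behaves differently. We run (1) with

$$
0<\eta\le\Big(\frac{\mu}{4n}\Big)^4,\qquad 0<\omega\le \frac{c\,\eta\,\mu\,\|x^*\|_\infty}{n\sqrt{k\log(nk)}}, \tag{2}
$$

and write $\epsilon_k=k\,2^{-\lfloor n/(w+1)\rfloor}$. This quantity is negligible unless $k$ is exponential in $n$.

**Theorem 2.** *There are constants $c,C>0$, depending only on $u$, for which the following holds. Let $x^*$ consist of at most $s\le n$ point sources with dynamic range at most $R$. Let $A$ be one of the following.*

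*(a) The dense matrix with $\mu=c/(Rs)$. It has $m\le CR^2s^2\log n$ rows.*

*(b) For $s\ge\log n$, the hashed matrix with $\mu=c/(R\log n)$ and $b$ the largest power of two not exceeding $s/\log n$. It has $m\le CR^2s\log^2n$ rows.*

*Then, with probability at least $1-3/n-\epsilon_k$, gradient descent with parameters (2) obeys, for every iteration $t$,*

$$
\|G(\mathbf C_t)-x^*\|_\infty\le Cn\,e^{-\eta t/(Ckn)}\,\|x^*\|_\infty , \tag{3}
$$

*and, for every pixel $l$,*

$$
\eta\sum_{t=0}^\infty\big|G(\mathbf C_t)(l)-x^*(l)\big|\le C\|x^*\|_\infty . \tag{4}
$$

Recovery is exact at a fixed width, stepsize and initialization scale. The bound (4) on the accumulated error does not depend on $k$ or $n$.

For $s<\log n$, case (a) already uses at most $CR^2s\log^2n$ rows. So for bounded $R$ and every $s$, the number of measurements is within a factor $O(\log^2 n)$ of the number of unknown amplitudes. The signals in Theorem 1 have $R\le2$, and they are point sources whenever the fixed set is separated. The two theorems therefore separate the generator from all of its linearizations.

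### 4.1 Beyond point sources

Theorem 2 is a special case of a result with three ingredients.

*(i) Separated objects.* We call a nonzero signal $x^*\ge0$ *$d$-clustered* if its support $S$ is a union of *objects*, each contained in $d$ consecutive pixels, with different objects more than $3w$ apart. We assume $n\ge d+3w$. Point sources are the case $d=1$.

*(ii) Positively correlated columns.* For some partition of the pixels into groups, the matrix $F=A^TA-I$ obeys

$$
\mu\le F_{il}\le4\mu\ \text{ if $i,l$ lie in the same group},\qquad F_{il}=\mu/n\ \text{ otherwise}. \tag{5}
$$

The first case includes $i=l$. For a group $B$, let $B^+$ be the union of all groups that contain a pixel within distance $w$ of $B$. The *load* is $q=\max_B|S\cap B^+|$. Besides the matrices of Section 2, suitably sparse random 0/1 masks satisfy (5), with no added row (Appendix B).

*(iii) Fitting from full observations.* Define the *reference iteration*

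$$
\bar z_0=0,\qquad \bar z_{t+1}=\bar z_t+\tfrac\eta2\,UU^T\big(x^*-\mathrm{ReLU}(\bar z_t)\big). \tag{6}
$$

While $\bar z_t$ is positive on $S$, this is gradient descent for one positive channel with $A=I$. For $\gamma\in(0,1]$, we call $x^*$ *$\gamma$-fittable* if

$$
\bar z_t(i)\ge\gamma\|x^*\|_\infty\min(\eta t/2,1)\qquad\text{for all } i\in S,\ t\ge0 .
$$

This condition involves neither $A$ nor $k$. For clustered signals, (6) splits into one small system per object.

**Theorem 3.** *There are constants $c,C>0$, depending only on $u$ and $d$, for which the following holds. Let $x^*$ be $d$-clustered and $\gamma$-fittable, and let $A$ obey (5) with $0<\mu q\le c\gamma$. Then gradient descent with parameters (2) obeys (3) and (4) with probability at least $1-1/n-\epsilon_k$. The event in question depends only on $\mathbf C_0/\omega$.*

Two classes of signals are always fittable.

**Proposition 1.** *Let $\eta\le2$ and let $x^*\geq 0$ have dynamic range at most $R$.*

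*(a) If $x^*$ consists of point sources, it is $(c_u/R)$-fittable, where $c_u>0$ depends only on $u$.*

*(b) Let $\beta=\|u\|_2^{-2}-1$. If $\beta^2<1/R$, then $x^*$ is $\frac14(1/R-\beta^2)$-fittable, whatever its support.*

For example, when $\|u\|_2^2>1/2$, Theorem 3 covers binary objects of arbitrary shape.

These results have limits. They concern noiseless measurements of nonnegative signals, and the stepsize in (2), although polynomial, is far smaller than one would use in practice. We do not characterize the fittable signals for wide kernels. We also do not know whether $s^2$ can be replaced by $s$ for the dense matrix.

## 5 Fourier measurements

The experiments of [HS20] on magnetic resonance imaging use Fourier measurements. For these, linearization is especially uninformative. The infinite-width tangent kernel of $G$ is circulant, so the linearized iteration never changes an unmeasured Fourier coefficient. This was pointed out in [Lia+24, Sec. II-E].

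Let $b$ divide $n$, and let $\mu$ and $p$ be as in Section 2. Put $\nu_0=0$ and draw $\nu_1,\dots,\nu_p$ independently and uniformly from $\{0,\dots,n-1\}$. We measure $\hat x(\nu)=\sum_lx^*(l)e^{-2\pi\mathrm i\nu l/n}$ at the $b$ frequencies of each coset $\nu_a+(n/b)\mathbb Z$ modulo $n$. The weight is $1/\sqrt{pb}$ for $a\ge1$ and $\sqrt{2\mu/b}$ for $a=0$. We include $\hat x(0)$ once more, with weight $\sqrt{\mu/n}$. Real and imaginary parts form separate rows.

**Corollary 1.** *Let $x^*$ consist of point sources with dynamic range at most $R$, with at most $q_0$ sources in each residue class modulo $b$. Take $\mu=c/(Rq_0)$, with $c$ depending only on $u$. Then the conclusion of Theorem 2 holds for this matrix, which has $m\le CR^2bq_0^2\log n$ rows.*

For $b=1$ these are $O(R^2s^2\log n)$ uniformly random frequencies together with the zero frequency. If $b\asymp s/\log n$ and the sources are spread over the residue classes so that $q_0=O(\log n)$, then $O(R^2s\log^2n)$ frequencies suffice.

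## 6 Related literature

The closest work is [HS20], from which we take the model. Later guarantees for gradient methods on un-trained networks also keep the Jacobian near its initial value [BFQ23] or treat it as fixed [Lia+24]. Guarantees for under-parameterized generators assume access to a near-global minimizer or to a projection onto the range of the generator [Hec19; JH19]. Najaf and Ongie [NO25] prove exact recovery from Fourier samples for global minimizers of a ReLU network with weight decay. We know of no earlier proof that gradient descent on a convolutional ReLU generator exactly recovers signals of unknown support.

It is well known that nonnegativity can replace an $\ell_1$ penalty when the row span of $A$ contains a positive vector [BEZ08; KJ18]. This is the reason for our intensity measurements. It identifies the target, but it does not show that gradient descent reaches it, and the range of $G$ is not restricted to nonnegative signals.

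Gradient descent is also known to find sparse and nonnegative solutions under entrywise product parameterizations [VKR19; CMR21; Cho+22]. Those results need no separation, and the last two allow fewer Gaussian measurements than ours. They rely on multiplicative dynamics, which the generator studied here does not have.

That the initialization scale decides whether linearization is valid is the theme of [COB19]. The first phase of our analysis is an instance of the early behavior of ReLU networks with small weights [MBG18]. In particular, Chistikov et al. [CEL23] show for correlated inputs that neurons of one sign deactivate while those of the other sign become fully active. The iteration (6), and the use of the distance to a solution as its potential, are those of GLM-tron [Kak+11]. Splitting a sparse signal into lightly loaded groups, by hashing or by periodic sampling, is standard [CCF02; FB96].

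## 7 Proof sketch

A *unit* is one pixel of one channel. It is *active* if its preactivation is positive. Inactive units contribute nothing to the gradient, so the loss has spurious stationary points. We must show that the right units die and the others survive.

### 7.1 The negative channels die

By (5), every entry of $A^Ty$ is positive. The first step therefore switches off all negative channels, permanently. In the positive channels, the convolution spreads activity until every unit is active.

### 7.2 The background inhibits itself

The output is now nonnegative. Since $F\ge0$, intensity placed off the support can only push preactivations down. This gives a maximum principle: the largest background preactivation in a group falls at a rate proportional to the total background intensity of the group, unless errors on the support drive it up. Summing over time bounds the accumulated interference by roughly $\mu q$ times the accumulated error on the support.

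### 7.3 Concluding the proof sketch

Near each object, the iteration is thus a small system with a summable perturbation. While the support is active, the unperturbed system does not move away from its solutions. The forces from the surrounding background all have one sign, so a bounded displacement forces them to be summable. This bounds the accumulated error on the support and closes the loop. Finally, the channels stay close to each other and to (6). Fittability then shows that no unit on the support ever dies.

## A Proof of Theorem 1

Let $P$ be the orthogonal projector onto $\mathcal V^\perp$. Given the support $S$, the amplitudes are independent with variance $1/4$, so

$$
\mathbb E\big[\|Px^*\|_2^2\mid S\big]\ge\tfrac14\sum_{i\in S}P_{ii}.
$$

Averaging over shifts gives the lower bound $\frac{s}{4n}\operatorname{tr}P\ge\frac s4(1-\frac{m+1}n)$. Since $\mathbb E\|x^*\|_2^2=5s/2$, the claim follows. ∎

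## B Proofs of Theorem 2 and Corollary 1

By Proposition 1(a) and Theorem 3 with $d=1$, it suffices to verify (5) and to bound the load, each with failure probability at most $1/n$. The stated choices of $\mu$ then make $\mu qR$ a small constant, and the row counts follow from the definition of $p$.

**Gaussian matrices.** Condition on the partition. For $i,l$ in different groups, $F_{il}=\mu/n$. For $i,l$ in the same group, $F_{il}=2\mu+\mu/n+Z_{il}$, where $Z_{il}$ is an average of $p$ independent centered variables with bounded subexponential norm. By Bernstein's inequality and a union bound, $\max|Z_{il}|\le\mu$ with probability at least $1-1/n$. This gives (5). For the dense matrix, $q\le s$.

**Load of the hashed partition.** Fix a word, and let $X$ be the number of support pixels that it labels. Consider pixels $l_1<\dots<l_r$. The window of $l_a$ contains $\min(L,l_a-l_{a-1})$ bits that lie in no earlier window. So all $r$ pixels carry the word with probability at most

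$$
b^{-1}\prod_{a=2}^r\big(b^{-1}+2^{-(l_a-l_{a-1})}\big).
$$

Insert this bound into

$$
\mathbb E(3/2)^X=\sum_{I\subseteq S}2^{-|I|}\,\mathbb P(\text{all of $I$ carries the word})
$$

and expand the product. Each term cuts $I$ into runs, with a new run starting at each factor $b^{-1}$. The total weight of all runs with a given first pixel is at most

$$
\frac1{2b}\sum_{r\ge0}\Big(\frac12\sum_{g\ge1}2^{-g}\Big)^r=\frac1b .
$$

Summing over the sets of first pixels gives $\mathbb E(3/2)^X\le(1+1/b)^s\le n^2$, because $s/b\le2\log n$. By Markov's inequality and a union bound over $b\le n$ words, every group contains at most $10\log n$ support pixels with probability at least $1-1/n$.

Shifting a window by $g$ positions in a given direction produces one of at most $2^g$ words. Wrapping around the ends of the signal involves only the first and last $w$ pixels. So each $B^+$ consists of at most $2^{w+2}+2w$ groups, and $q\le10(2^{w+2}+2w)\log n$.

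**Fourier matrices.** Summing over each coset gives

$$
[A^TA]_{il}=\frac\mu n+\mathbb 1\{i\equiv l \bmod b\}\Big(2\mu+\frac1p\sum_{a=1}^p\cos\frac{2\pi\nu_a(i-l)}n\Big).
$$

The cosines equal one for $i=l$ and have mean zero otherwise. Hoeffding's inequality and a union bound give (5), with the residue classes as groups. The load is at most $(2w+1)q_0$. ∎

**Binary masks.** We also verify the remark in Section 4.1. Let $\mu\le1/8$, let $m\ge p$, and suppose $2\mu m$ is an integer. Take the columns of $A$ to be independent uniformly random 0/1 vectors with $2\mu m$ ones, scaled to squared norm $1+2\mu$. The overlap of two columns is hypergeometric with mean $4\mu^2m$. By Chernoff's bound, all overlaps lie between $1/2$ and $3/2$ times this mean with probability at least $1-1/n$. This gives (5) with one group.

## C The reference iteration (proof of Proposition 1)

We first fix notation for this section and the next. By homogeneity we may assume $\|x^*\|_\infty=1$. We write $a_+=\mathrm{ReLU}(a)$, write $\|\cdot\|$ for the Euclidean norm, and put

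$$
h=\eta/2,\qquad K=UU^T .
$$

The matrix $K$ is symmetric and entrywise nonnegative, its rows sum to one, and $0\preceq K\preceq I$. Let $\kappa$ be the square of the smallest positive entry of $u$. Then $K_{il}\ge\kappa$ if $i,l$ are within distance $w$, and $K_{il}=0$ otherwise.

Let $x^*$ be $d$-clustered. Call a pixel *far* if its distance to $S$ exceeds $w$. For an object $O$, let $N$ be the set of pixels within distance $w$ of $O$. Let $\partial N$ be the set of pixels outside $N$ that are within distance $w$ of $N$. By separation, $N\cap S=O$ and every pixel of $\partial N$ is far.

Any $d+2w$ consecutive rows of $U$ are supported on $d+3w\le n$ consecutive pixels, where they are in echelon form. Their Gram matrix is therefore positive definite and independent of $n$. If $\lambda=\lambda(u,d)>0$ is its smallest eigenvalue, then

$$
Q:=K_{NN}\quad\text{obeys}\quad\lambda I\preceq Q\preceq I .
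$$

Put $\bar e_t=x^*-(\bar z_t)_+$. Since $\bar e_t\le0$ off $S$, the iteration (6) never increases a far entry. Hence $\bar z_t\le0$ and $\bar e_t=0$ at far pixels. Restricted to $N$, the iteration thus reads

$$
\bar z_{t+1}=\bar z_t+hQ\bar e_t. \tag{7}
$$

**Proof of part (a).** Let $O=\{i\}$ and $a=x^*(i)$. On $\mathbb R^N$, define

$$
\Phi(z)=\tfrac12(a-z(i))^2+\tfrac12\sum_{l\ne i}z(l)_+^2 .
$$

Its gradient is $1$-Lipschitz and obeys $\|\nabla\Phi\|^2=2\Phi$. If $\bar z_t(i)\ge0$, then $\nabla\Phi(\bar z_t)=-\bar e_t$, and (7) gives

$$
\Phi(\bar z_{t+1})\le\Phi(\bar z_t)-h\,\bar e_t^TQ\bar e_t+\tfrac{h^2}2\|Q\bar e_t\|^2\le(1-h\lambda)\Phi(\bar z_t).
$$

Since $\Phi(0)=a^2/2$, induction yields

$$
\bar z_t(i)\ge a(1-e^{-\lambda ht/2})\ge\tfrac{a\lambda}4\min(ht,1).
$$

So we may take $c_u=\lambda/4$.

**Proof of part (b).** Here $\beta<1$, so $\rho:=K_{ll}=1/(1+\beta)>1/2$. The off-diagonal entries in each row of $K$ sum to $\beta\rho$. We claim that $-\beta\le\bar e_t\le1$ entrywise, which holds at $t=0$. Since ReLU is nondecreasing and $1$-Lipschitz, for each pixel $l$ there is $\vartheta\in[0,1]$ with

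$$
\bar e_{t+1}(l)=(1-h\vartheta\rho)\,\bar e_t(l)+h\vartheta\rho\Big(-\rho^{-1}\sum_{l'\ne l}K_{ll'}\bar e_t(l')\Big).
$$

The last bracket lies in $[-\beta,\beta^2]$, which proves the claim by induction. For $i\in S$ with $\bar z_t(i)\geq0$, it follows that

$$
\bar z_{t+1}(i)\ge\bar z_t(i)+h\rho\,\big(1/R-\beta^2-\bar z_t(i)\big).
$$

Hence $\bar z_t(i)\ge(1/R-\beta^2)(1-e^{-\rho ht})\ge\frac14(1/R-\beta^2)\min(ht,1)$. ∎

## D The dynamics of gradient descent (proof of Theorem 3)

Below, $C$ denotes constants that depend only on $u$ and $d$. Put $\varepsilon=\mu q$. We take $c\le\kappa/8$, so that $\mu\le\varepsilon\le1/8$, and decrease $c$ further in Steps III and IV.

Let $z_t^j$ be the $j$-th column of $\frac{\sqrt k}2U\mathbf C_t$, and let $D_t^j$ be the diagonal 0/1 matrix that marks its positive entries. Put

$$
x_t=G(\mathbf C_t),\qquad e_t=x^*-x_t,\qquad r_t=A^TAe_t=e_t+Fe_t .
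$$

Then (1) becomes

$$
z^j_{t+1}=z_t^j\pm hKD_t^jr_t,\qquad x_t=\frac2k\sum_j\pm(z_t^j)_+, \tag{8}
$$

where the sign is that of channel $j$.

We use two properties of the initialization.

First, all entries of $\mathbf C_0$ are at most $2\omega\sqrt{\log(nk)}$ in magnitude with probability at least $1-1/n$. By (2), this gives

$$
\|z_0^j\|_\infty\le \frac{h\kappa\mu}{4n}\qquad\text{for all }j. \tag{9}
$$

Second, each $z_0^j$ has $\lfloor n/(w+1)\rfloor$ entries that are independent centered Gaussians. So with probability at least $1-\epsilon_k$, every channel has an active unit.

The rest of the proof is deterministic and has five steps.

### Step I: Negative channels die and positive channels become active

Let $t_1=\mu/(8n^2h)$. By (2), $t_1\ge2n$. We claim that for $t\le t_1$,

$$
\|z_t^j\|_\infty\le h+3ht\quad\text{for all }j,\qquad \frac{\mu}{2n}\le r_t\le3\quad\text{entrywise}.
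$$

By (5), the entries of $A^Ty=x^*+Fx^*$ lie between $\mu/n$ and $1+4\mu q+\mu\le2$. The rows of the nonnegative matrix $A^TA$ sum to at most $1+4\mu n\le n$. The first bound at time $t$ gives $\|x_t\|_\infty\le4ht_1=\mu/(2n^2)$, and this implies the second. By (8), the two bounds at time $t$ imply the first at time $t+1$. The claim follows by induction from (9).

In a negative channel, the first step increases no entry and decreases every active entry by at least $h\kappa\mu/(2n)$. By (9), no unit is active afterwards. The channel never moves again.

In a positive channel, no entry decreases while $t\le t_1$. An entry next to an active one increases by at least $h\kappa\mu/(2n)$, and so becomes active. Hence all units are active for $n\le t\le t_1$.

**From now on, time is counted from iteration $n$.** The index $j$ runs over the positive channels, and $\operatorname{av}$ denotes the average over them. We have shown that

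$$
x_t=\operatorname{av}(z_t^j)_+\ge0,\qquad 0<z_0^j\le4hn\le\sqrt h,\qquad z_t^j>0\ \text{ if }\ ht\le\frac{\mu}{16n^2}. \tag{10}
$$

### Step II: The accumulated interference is small

Fix times $0\le t_0<T<\infty$. For a sequence of scalars or vectors, write

$$
[a]=h\sum_{t_0\le t<T}\|a_t\| .
$$

Define

$$
\Lambda=\max_{i\in S}\,[e(i)],\qquad\delta=\max_{j,\ l\notin S}z^j_{t_0}(l)_+,\qquad E=\delta+\varepsilon\Lambda .
$$

**Lemma 1.** *Every pixel $l$ obeys $[e(l)]\le C(\delta+\Lambda)$ and $[(Fe)(l)]\le CE$. Every far pixel obeys $[r(l)]\le CE$.*

*Proof.* Fix a group $B$ and define

$$
\phi_t=4\mu\sum_{i\in S\cap B^+}|e_t(i)|+\frac\mu n\sum_{i\in S}|e_t(i)|,\qquad
\psi_t(l)=\sum_{i\in S}K_{li}|e_t(i)|,\qquad
\theta_t=\mu\sum_{l\in B\text{ far}}x_t(l).
$$

Then $[\phi]\le5\varepsilon\Lambda$ and $[\psi(l)]\le\Lambda$. For far $l$, $\psi_t(l)=0$.

Off the support, $e_t=-x_t\le0$. So (5) gives $(Fe_t)(l)\le\phi_t$ for $l\in B^+$, and $(Fe_t)(l)\le\phi_t-\theta_t$ for $l\in B$. All pixels within distance $w$ of $B$ lie in $B^+$. Hence, for $l\in B\setminus S$, (8) gives

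$$
z^j_{t+1}(l)\le z_t^j(l)+h\big(\phi_t+\psi_t(l)\big)-h\kappa\,\mathbb 1\{z_t^j(l)>0\}\,\big(x_t(l)+\theta_t\big). \tag{11}
$$

We apply (11) on a set $\mathcal I$ in two cases:

- $\mathcal I=\{l\}$ with $l\in B\setminus S$, where we put $g_t=x_t(l)$ and $f_t=\phi_t+\psi_t(l)$;
- $\mathcal I$ is the set of far pixels of $B$, if nonempty, where we put $g_t=\theta_t$ and $f_t=\phi_t$.

Let $M_t=\max_{j,\,l\in \mathcal I}z_t^j(l)_+$. In both cases $g_t\le nM_t$, so $M_t-h\kappa g_t\ge0$. After one step, an active unit is at most $M_t-h\kappa g_t+hf_t$. An inactive unit is at most $hf_t$, which is no larger. Therefore

$$
M_{t+1}\le M_t-h\kappa g_t+hf_t,\qquad\text{and so}\qquad\kappa[g]\le\delta+[f].
$$

This gives $[x(l)]\le C(\delta+\Lambda)$ off the support, $[x(l)]\le CE$ for far $l$, and $[\theta]\le CE$. Since $B$ was arbitrary, the first claim follows.

A pixel of $B$ that is not far lies within distance $w$ of $S\cap B^+$. So there are at most $(2w+1)q$ such pixels. For $l\in B$, we obtain

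$$
[(Fe)(l)]\le4[\theta]+\big(4\mu(2w+1)q+\mu\big)\max_{l'}\,[e(l')]\le CE .
$$

The last claim follows from $r_t=e_t+Fe_t$. ∎

Now fix an object $O$. For vectors restricted to $N$, (8) reads

$$
z_{t+1}^j=z_t^j+hQ\big(D_t^je_t+\xi_t^j\big), \tag{12}
$$

where

$$
\xi_t^j=(D_t^jFe_t)_N+Q^{-1}K_{N,\partial N}(D_t^jr_t)_{\partial N}.
$$

Put $\sigma_t=\|(Fe_t)_N\|+\lambda^{-1}\|(r_t)_{\partial N}\|$. The sets $N$ and $\partial N$ have at most $d+4w$ pixels, and those of $\partial N$ are far. So Lemma 1 gives

$$
\|\xi_t^j\|\le\sigma_t\ \text{ for all }j,\qquad[\sigma]\le CE. \tag{13}
$$

We measure distances in $\mathbb R^N$ by $\|a\|_*^2=a^TQ^{-1}a$. Then $\|a\|\le\|a\|_*\le\lambda^{-1/2}\|a\|$, and

$$
\|a+hQg\|_*^2\le\|a\|_*^2+2h\langle a,g\rangle+h^2\|g\|^2,\qquad\|Qg\|_*\le\|g\|. \tag{14}
$$

### Step III: The error is summable while the support is active

Call the interval $[t_0,T)$ *good* if $z_t^j(i)>0$ for all $j$, all $i\in S$, and all $t_0\le t<T$. Put $\Delta=\delta+\|e_{t_0}\|_\infty$.

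**Lemma 2.** *If $c$ is small enough and $[t_0,T)$ is good, then $[e(l)]\le C\Delta$ for every pixel $l$. Moreover, $|e_t(l)|\le C\Delta$ for $t_0\le t<T$ and every pixel $l$ that is not far.*

*Proof.* Fix an object $O$ and restrict all vectors to $N$. Define

$$
a^j=z_{t_0}^j+e_{t_0}\ \text{ on }O,\qquad a^j=\min(z_{t_0}^j,0)\ \text{ on }N\setminus O .
$$

Let $H_t^2=\operatorname{av}\|z_t^j-a^j\|_*^2$, so that $H_{t_0}\le C\Delta$.

On $O$, all units are active and $\operatorname{av}(z_t^j-a^j)=-e_t$. On $N\setminus O$, we have $\operatorname{av}D_t^j(z_t^j-a^j)\ge x_t$ and $e_t=-x_t\le0$. Thus

$$
\operatorname{av}\langle z_t^j-a^j,D_t^je_t\rangle\le-\|e_t\|^2 .
$$

By (14), the step (12) without $\xi_t^j$ does not increase $H_t$. The triangle inequality then gives $H_{t+1}\le H_t+h\sigma_t$. With (13), we conclude that for $t_0\le t\le T$,

$$
\operatorname{av}\|z_t^j-z_{t_0}^j\|\le C(\Delta+E),\qquad\text{and hence}\qquad\|e_t\|\le C(\Delta+E). \tag{15}
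$$

Next, summing (12) over time gives

$$
h\sum_{t_0\le t<T}\operatorname{av}D_t^je_t=Q^{-1}\operatorname{av}(z_T^j-z_{t_0}^j)-h\sum_{t_0\le t<T}\operatorname{av}\xi_t^j .
$$

By (13) and (15), the right side has norm at most $C(\Delta+E)$. Let $\chi_t$ be the restriction of $\operatorname{av}D_t^je_t$ to $N\setminus O$. Its entries are nonpositive at all times, so there is no cancellation in their sum over $t$. Therefore $[\chi]\le C(\Delta+E)$.

Let $\tilde e_t$ be the restriction of $x^*-\operatorname{av}z_t^j$ to $O$. It agrees with $e_t$ on $O$ for $t_0\le t<T$. By (12),

$$
\tilde e_{t+1}=(I-hQ_{OO})\tilde e_t-hQ_{O,N\setminus O}\,\chi_t-h\,(Q\operatorname{av}\xi_t^j)_O ,
$$

so that

$$
\|\tilde e_{t+1}\|\le(1-h\lambda)\|\tilde e_t\|+h\|\chi_t\|+h\sigma_t .
$$

Summing over $t$ yields $\lambda[\tilde e]\le\|\tilde e_{t_0}\|+[\chi]+[\sigma]\le C(\Delta+E)$.

This holds for every object, so $\Lambda\le C(\Delta+\varepsilon\Lambda)$. Since $\Lambda$ is finite and $\varepsilon\le c$, for small $c$ we obtain $\Lambda\le C\Delta$ and $E\le C\Delta$. The two claims now follow from Lemma 1 and (15). ∎

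### Step IV: The support stays active

We show by induction that $[0,T)$ is good for every $T\ge1$. The case $T=1$ is contained in (10).

Suppose that $[0,T)$ is good. We must show that $z_T^j>0$ on $S$. By (10), we may assume $hT>\mu/(16n^2)$. Put $\tau=\min(hT,1)$. By (2),

$$
\sqrt h\le\frac{\mu^2}{16n^2}\le\varepsilon\tau .
$$

Take $t_0=0$, so that $\delta\le\sqrt h$ and $\Delta\le2$. The two bounds of Lemma 2 give $\Lambda\le C$ and $\Lambda\le ChT$. Thus $\Lambda\le C\tau$, and by (13),

$$
[\sigma]\le CE\le C\varepsilon\tau. \tag{16}
$$

Fix an object $O$ and restrict all vectors to $N$. We track two distances:

$$
W_t=\|z_t^j-z_t^{j'}\|_*\ \text{ for a pair of channels},\qquad V_t=\big(\operatorname{av}\|z_t^j-\bar z_t\|_*^2\big)^{1/2}.
$$

We expand both by (14), using (7) and (12).

*First-order terms.* For $t<T$, we have

$$
\langle z_t^j-z_t^{j'},(D_t^j-D_t^{j'})e_t\rangle\le0 .
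$$

Indeed, on $O$ both units are active. Off $O$, the error is nonpositive and the activation indicator is nondecreasing in the preactivation.

We also have

$$
\operatorname{av}\langle z_t^j-\bar z_t,\,D_t^je_t-\bar e_t\rangle\le0 .
$$

To see this, consider one pixel, drop the pixel and time indices, and put $\bar x=\bar z_+$. On $O$, fittability gives $\bar z=\bar x$, and the contribution is $-(x-\bar x)^2$. Off $O$, the contribution is

$$
\operatorname{av}(z^j-\bar z)(\bar x-D^jx)=-x^2+x\,\bar z\operatorname{av}D^j+\bar x\operatorname{av}z^j-\bar x^2\le-(x-\bar x)^2,
$$

because $\bar z\operatorname{av}D^j\le\bar x$ and $\operatorname{av}z^j\le x$.

*Second-order terms.* In both cases these are at most $\alpha_t^2$, where $\alpha_t=h(\|e_t\|+\|\bar e_t\|)$. Lemma 2 gives $h\sum_{t<T}\|e_t\|^2\le C$. For the reference iteration, $\langle\bar z_t-x^*,\bar e_t\rangle=-\|\bar e_t\|^2$, so (14) gives

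$$
\|\bar z_{t+1}-x^*\|_*^2\le\|\bar z_t-x^*\|_*^2-h\|\bar e_t\|^2 .
$$

Thus $h\sum_t\|\bar e_t\|^2\le C$ as well, and $\sum_{t<T}\alpha_t^2\le Ch$.

*Combining the terms.* Adding the perturbations by the triangle inequality, both $X=W$ and $X=V$ obey

$$
X_{t+1}\le(X_t^2+\alpha_t^2)^{1/2}+2h\sigma_t,\qquad X_0\le C\sqrt h .
$$

We iterate this bound, using $((a+a')^2+\alpha^2)^{1/2}\le(a^2+\alpha^2)^{1/2}+a'$ for $a,a'\ge0$. With (16), the result is

$$
X_T\le X_0+\Big(\sum_{t<T}\alpha_t^2\Big)^{1/2}+2[\sigma]\le C\varepsilon\tau .
$$

Some channel is within distance $V_T$ of $\bar z_T$, and all channels are within $C\varepsilon\tau$ of that one. So for every $j$ and every $i\in O$,

$$
z_T^j(i)\ge\bar z_T(i)-C\varepsilon\tau\ge(\gamma-C\varepsilon)\tau>0,
$$

provided that $\varepsilon\le c\gamma$ with $c$ small. This completes the induction.

### Step V: Convergence

All intervals are good, so we may let $T\to\infty$ in Lemma 2. With $t_0=0$, this gives $h\sum_{t\ge0}|e_t(l)|\le C$ for every pixel. The $n$ iterations of Step I add at most $2hn\le1$. This proves (4).

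Off the support, $(z^j_{t_0})_+\le\frac k2x_{t_0}$. Hence $\Delta\le k\|e_{t_0}\|_\infty$ for every $t_0$. Put $Y_t=h\sum_{t'\ge t}\|e_{t'}\|_1$. Lemma 2 gives $Y_0\le Cn$ and $Y_t\le Ckn\|e_t\|_1$, and therefore

$$
Y_{t+1}=Y_t-h\|e_t\|_1\le\Big(1-\frac h{Ckn}\Big)Y_t .
$$

Finally, $e_t\to0$, and (8) gives $\|e_{t+1}-e_t\|_\infty\le h\|r_t\|_\infty\le2h\|e_t\|_1$. Hence

$$
\|e_t\|_\infty\le2Y_t\le Cn\,e^{-ht/(Ckn)} .
$$

During the first $n$ iterations the error is at most $2$ in every pixel, and undoing the shift of time changes only the constant. This proves (3) and completes the proof of Theorem 3. ∎
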